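# The optimal horizon-free regret of variance-aware bandit policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit policy that may fail with probability $\beta$ can have finite regret over an infinite horizon. For rewards in $[0,1]$, Audibert, Munos and Szepesvári bounded the pseudo-regret of their $\beta$-UCB policy by a multiple of $\sum_k w_k\log(Kw_k/(\beta\Delta_k))$, where $w_k=1+\sigma_k^2/\Delta_k$. We determine, up to universal constants, how far this bound can be lowered when $\beta\le 1/16$ and the optimal arm is unique. Sort the weights of the suboptimal arms in decreasing order, let $W$ be their sum, and put $H=\sum_k w_k\log(W/(\beta kw_k))$. Every policy whose regret is finite with probability at least $1-\beta$ on all problems pays at least order $H$, with probability at least $1/2$, on some Bernoulli problem with weights at most $w_k$. Outside a sparse set of dyadic scales of $w_1$, it must also pay $w_1\log\log w_1$. A single index policy, knowing neither gaps nor variances, attains the sum of these two terms. Thus $\log K$ can be reduced to $\log\log K$ and in general no further, and the iterated logarithm of a weight need only be paid once. Policies which, like $\beta$-UCB, apply a common index function to each arm's own rewards cannot attain this bound.

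## 1 Introduction and notations

We consider $K\ge2$ independent arms. Arm $k$ produces i.i.d. rewards $X_{k,1},X_{k,2},\dots$ in $[0,1]$, with mean $\mu_k$ and variance $\sigma_k^2$. Put

$$\overline X_{k,s}\triangleq\frac1s\sum_{i=1}^sX_{k,i},\qquad V_{k,s}\triangleq\frac1s\sum_{i=1}^s(X_{k,i}-\overline X_{k,s})^2,$$

and let $\mu^*\triangleq\max_k\mu_k$ and $\Delta_k\triangleq\mu^*-\mu_k$. A policy, possibly randomized, plays arm $k$ a total of $T_k(n)$ times in the first $n$ rounds. Its *horizon-free regret* is the pseudo-regret

$$R_\infty\triangleq\sum_{k:\Delta_k>0}\Delta_kT_k(\infty).$$

The policy is *$\beta$-safe* if $\mathbb P(R_\infty=\infty)\le\beta$ on every problem.

The *weight* of a suboptimal arm is $w_k\triangleq1+\sigma_k^2/\Delta_k$, and an optimal arm has weight $+\infty$. Let $W$ be the sum of the finite weights. For the analysis, we number the arms $0,\dots,K-1$ by decreasing weight. A *profile* is a finite vector $w_1\ge\dots\ge w_{K-1}\ge1$. We write $\mathcal C(w)$ for the problems with a single optimal arm whose sorted weights are at most $w$, coordinate by coordinate.

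Theorem 3 and Lemma 1 of [3] (see also [4]) show that, with probability at least $1-\beta$, the $\beta$-UCB policy satisfies

$$R_\infty\le C\sum_{k:\Delta_k>0}w_k\log\frac{Kw_k}{\beta\Delta_k}.\tag{1}$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We ask which part of the logarithm in (1) is needed. The answer involves

$$H_\beta(w)\triangleq\sum_{k=1}^{K-1}w_k\log\frac{W}{\beta\,k\,w_k}\qquad\text{and}\qquad\Lambda(x)\triangleq\log(2+|\log x|).$$

Write $g_k\triangleq\log(W/(kw_k))$ and $G\triangleq\sum_kw_kg_k$, so that $H_\beta(w)=W\log(1/\beta)+G$. Since $kw_k\le W$, each $g_k$ is nonnegative, and Jensen's inequality gives

$$0\le G\le W\log\Big(1+\frac12+\dots+\frac1{K-1}\Big).\tag{2}$$

Equality holds on the right when $w_k\propto1/k$. Equal weights give $G\le W$.

## 2 The pooled UCB policy

### 2.1 The algorithm

The parameters are $\beta\in(0,1/2]$ and $\theta\ge1$. The default is $\theta=1$; other values serve only in Corollary 1. Let $L\triangleq c_0\log(1/\beta)$, where $c_0\ge2$ is the universal constant of Lemma 2.

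**Scales and ranks.** Each arm has a *scale* $a_k\in\mathcal A\triangleq\{8,16,32,\dots\}$, which starts at $8$ and changes only by doubling. Its *rank* $p_k$ is its position in the order in which arms reached the scale $a_k$. At scale $8$, any fixed order is used. Let

$$A\triangleq\sum_ka_k-\max_ka_k.$$

**Blocks.** For $n\in\mathbb Z$, put $m_n\triangleq\lceil\log(|n|+2)\rceil$, $\theta_0\triangleq\theta$ and $\theta_{n+1}\triangleq2^{m_n}\theta_n$. *Block* $n$ is the interval $[\theta_n,\theta_{n+1})$, which contains $m_n$ powers of two. Set $m(x)\triangleq m_n$ on this block. Then

$$|m_n-m_{n'}|\le|n-n'|,\qquad|m(x)-m(x')|\le1+|\log_2(x/x')|,\qquad m(x)\le C\Lambda(x/\theta).\tag{3}$$

An arm is a *pioneer* if it was one of the first two arms to enter the block containing its current scale.

**Indices.** Let $f_k\triangleq4m(a_k)$ for a pioneer, $f_k\triangleq2\log m(a_k)$ for any other arm with $p_k\le2$, and $f_k\triangleq0$ otherwise. With $\log_+\triangleq\max(\log,0)$, define

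$$\ell_k\triangleq L+\min\Big\{4m(a_k),\ \log_+\frac{A}{a_kp_k}+f_k\Big\}.\tag{4}$$

An arm played $s\ge1$ times has $Q_k\triangleq sV_{k,s}$ and index

$$B_k\triangleq\overline X_{k,s}+\min_{a\in\mathcal A,\,a\le a_k}\Big(\frac{8V_{k,s}}a+\frac{a\ell_k}s\Big)+\frac{a_k}s.$$

An unplayed arm has $Q_k=0$ and $B_k=+\infty$.

> **Pooled UCB policy:** At each step, select an arm $k$ maximizing $B_k$. If $Q_k>a_k^2\ell_k$, double $a_k$. Otherwise play arm $k$.

Only finitely many doublings can occur between two plays.

Without the restriction on $a$, the minimum in $B_k$ would be a multiple of $\sqrt{V_{k,s}\ell_k/s}$, as in $\beta$-UCB. The main change is the level $\ell_k$. A scale carrying much of the total $A$ receives a large share of the error probability. The first arms to reach a block or a scale pay the extra amount $f_k$ for the union bound over its location. Confidence levels that depend on the other arms were used for expected regret by Lattimore [12].

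The analysis uses the following deviation bounds, obtained by the standard supermartingale method (see [10]). For $a'\in\mathcal A$, let

$$D_k(a')\triangleq\sup_{s\ge1}\ \max_{a\in\mathcal A,\,a\le a'}\Big\{\frac sa\Big(\mu^*-\overline X_{k,s}-\frac{8V_{k,s}}a\Big)-\frac{a'}a\Big\}.$$

Thus $B_k<\mu^*$ implies $D_k(a_k)>\ell_k$.

**Lemma 1** *(a) If $a'<w_k$, then $\mathbb P(D_k(a')>x)\le2e^{-x}$ for every real $x$.*

*(b) For each suboptimal arm $k$ there is a function $Y_k\ge0$ of its rewards such that $\mathbb P(Y_k>y)\le e^{-y}$ and, for all $s\ge1$,*

$$s(\overline X_{k,s}-\mu_k)+\frac{sV_{k,s}}{4w_k}\le\frac{s\Delta_k}2+8w_kY_k.$$

**Proof 1** *See Section A.1.*

Part (a) says that, at scales below its weight, a suboptimal arm obeys the same bound as an optimal one.

### 2.2 Properties of the pooled UCB policy

We do not require each index to be a valid confidence bound. It is enough that the largest one stays above $\mu^*$.

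**Lemma 2** *There is a universal $c_0$ such that, on every problem, with probability at least $1-\beta/2$ we have $\max_kB_k\ge\mu^*$ at every step.*

**Proof 2** *See Section A.2.*

**Theorem 1** *Let $\beta\le1/2$. On every problem with a single optimal arm and profile $w$, pooled UCB satisfies, with probability at least $1-\beta$,*

$$R_\infty\le C\big[H_\beta(w)+w_1\Lambda(w_1/\theta)\big].\tag{5}$$

*With any number of optimal arms, it satisfies, with probability at least $1-\beta$,*

$$R_\infty\le C\sum_{k:\Delta_k>0}w_k\big[\log(1/\beta)+\Lambda(w_k/\theta)\big].\tag{6}$$

*In particular, it is $\beta$-safe.*

**Proof 3** *See Section A.3.*

Take $\theta=1$. If all weights equal $w_1$, then (5) has order $w_1[K\log(1/\beta)+\Lambda(w_1)]$. If $\sigma_k^2\le\Delta_k$ for all suboptimal arms, it has order $K\log(1/\beta)$, however small the gaps are.

A version of (1) without variances appears in [1]. For the total number of suboptimal plays, lil'UCB [11] removes $\log K$ and pays $\log\log(1/\Delta_k)$ on every arm. Lu, Tao and Zhang [13] obtain a variance-dependent bound of that type for best arm identification.

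The closest ideas come from the *gap entropy* of Chen and Li [5, 6], which measures how the sample complexity of identification is spread over dyadic gaps. Our $G/W$ is its counterpart for regret weights, and allocating error probability among scales is their idea. Chen, Li and Qiao [7] proved an entropy lower bound, and an upper bound with an extra polylogarithmic factor on the iterated-logarithm term. A full solution for Gaussian identification has been announced in [2], which we cite from memory and do not use.

Those works count all samples until a stopping time. Here the policy never stops, plays of the optimal arm are free, and the relevant scale is $\sigma_k^2/\Delta_k$. We know of no earlier bound of the form (5) for horizon-free regret, nor of a matching lower bound.

## 3 Lower bounds for the horizon-free regret

In this section $\beta\le1/16$, and safety is needed only on Bernoulli problems with a single optimal arm.

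### 3.1 Arbitrary policies

In our examples the arms keep fixed labels, and arm $0$ is Bernoulli$(1/2)$. An arm has *type* $j\in\{0,1,2,\dots\}$ if it is Bernoulli$(1/2-2^{-j-1})$. Its weight is then $1+2^{j-1}-2^{-j-1}\le2^j$.

A safe policy must divide its error probability among the types. The next lemma expresses this by adapting the arguments of Farrell [8] and Chen and Li [5].

**Lemma 3** *Fix a $\beta$-safe policy and an arm $k\ne0$. Draw the types of the arms other than $0$ and $k$ from any finitely supported distribution. Let $\mathbb P_j$ be the law of the whole experiment when arm $k$ has type $j$. There are $\kappa_j>0$ with $\sum_j\kappa_j\le3\beta$ such that, for a universal $c_1>0$ and all $j$,*

$$\mathbb P_j\big(\Delta_kT_k(\infty)\le c_12^j\log(1/\kappa_j)\big)\le1/8.$$

**Proof 4** *See Section B.1.*

Apply the lemma to arm $1$, with arms $2,\dots,K-1$ of type $0$. The *exceptional set* of the policy is $\mathcal J\triangleq\{j:\kappa_j>(j+2)^{-1/2}\}$. It is sparse:

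$$|\mathcal J\cap[0,J]|\le3\beta\sqrt{J+2}\qquad\text{for all }J\ge0.$$

**Theorem 2** *For every $\beta$-safe policy and every profile $w$, there is a Bernoulli problem in $\mathcal C(w)$ on which*

$$\mathbb P\big(R_\infty\ge cH_\beta(w)\big)\ge1/2.$$

*If $\lfloor\log_2w_1\rfloor\notin\mathcal J$, the same holds with $H_\beta(w)+w_1\Lambda(w_1)$ in place of $H_\beta(w)$.*

**Proof 5** *See Section B.2.*

So no safe policy improves the order of (5), with $\theta=1$, on any class $\mathcal C(w)$ whose top scale is outside its exceptional set. The first assertion has no exceptions, and it applies even to a policy designed for $w$.

**Corollary 1** *Let $R^*(w,\beta)$ be the infimum of those $x$ for which some $\beta$-safe policy has $\mathbb P(R_\infty\le x)\ge1-\beta$ throughout $\mathcal C(w)$. For all $K$, all profiles $w$ and all $\beta\le1/16$,*

$$cH_\beta(w)\le R^*(w,\beta)\le CH_\beta(w).$$

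**Proof 6** The lower bound is Theorem 2. For the upper bound, use Theorem 1 with $\theta=w_1$ on a problem with profile $w'\le w$. The profiles form a convex set on which $\partial H_\beta/\partial w_k=\log(1/\beta)+g_k\ge0$, so $H_\beta(w')\le H_\beta(w)$. Moreover $w_1'\Lambda(w_1'/w_1)\le Cw_1\le CH_\beta(w)$. ∎

For $w_k=(K-1)/k$ and $K\ge3$, the equality case of (2) shows that $R^*(w,\beta)$ has order $W[\log(1/\beta)+\log\log K]$. The dependence on $K$ inside the logarithm of (1) therefore cannot be removed from a bound of the form $W\log(1/\beta)+w_1\Lambda(w_1)$.

These lower bounds concern the worst problem in $\mathcal C(w)$, not each of its members. We have not determined the optimal rate when several arms are optimal.

### 3.2 Local index policies

A *local index policy* gives an arm played $s$ times the index $\varphi(X_{k,1},\dots,X_{k,s})$. It plays an arm of largest index and breaks ties in favour of the smallest label. The function $\varphi$ may depend on $K$ and $\beta$. This covers $\beta$-UCB with any choice of sub-confidence levels and any concentration inequality.

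Gore and Kalyanakrishnan [9] showed that local indices cannot give optimal expected regret. They also lose in the present setting.

**Theorem 3** *Consider a $\beta$-safe local index policy and $j\notin\mathcal J$. If all $K-1$ suboptimal arms have type $j$, then*

$$\mathbb P\big(R_\infty\ge cK2^j\log(j+2)\big)\ge1/2.$$

**Proof 7** *See Section B.3.*

On the same problem, pooled UCB pays at most $C2^j[K\log(1/\beta)+\log(j+2)]$. For fixed $\beta$, the ratio of the two bounds has order $\min\{K,\log(j+2)\}$, which is unbounded.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

We drop the index $k$.

(a) Fix $a\in\mathcal A$ with $a<w$. Then $\Delta\le2\sigma^2/a$, also when the arm is optimal. Put $\lambda=2/a\le1/4$, $S_s=\sum_{i\le s}(\mu-X_i)$ and $U_s=\sum_{i\le s}(\mu-X_i)^2$. Since $sV_s=U_s-S_s^2/s\ge U_s-|S_s|$ and $a\ge8$,

$$\frac sa\Big(\mu^*-\overline X_s-\frac{8V_s}a\Big)\le\max_{\eta\in\{0,1\}}\Big\{\eta\lambda S_s-2\lambda^2U_s+\frac{s\lambda^2\sigma^2}2\Big\}.$$

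For $|x|\le1/4$ we have $e^{x-x^2}\le1+x$ and $e^{-x^2}\le1-2x^2/3$. Hence $e^{\eta x-2x^2}\le1+\eta x-x^2/2$ for $\eta\in\{0,1\}$. The exponential of each expression in braces is therefore a supermartingale started at $1$.

By Ville's inequality, the left-hand side ever exceeds $u$ with probability at most $2e^{-u}$. Summing over $a=a'2^{-i}$ gives

$$\mathbb P(D(a')>x)\le2e^{-x}\sum_{i\ge0}e^{-2^i}\le2e^{-x}.$$

(b) Let $\zeta_i=(X_i-\mu)+(X_i-\mu)^2/(4w)$. As $\sigma^2\le w\Delta$, we have $\mathbb E\zeta_i\le\Delta/4$ and $\mathbb E\zeta_i^2\le2w\Delta$. With $\lambda=1/(8w)$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda\Delta/2}$. Take $Y=\sup_{s\ge0}\lambda\sum_{i\le s}(\zeta_i-\Delta/2)$, and use Ville's inequality and $sV_s\le U_s$. ∎

### A.2 Proof of Lemma 2

Say that a step *fails* if all indices are below $\mu^*$. We show that the first failure forces one of a family of events that depend only on the rewards, and then add their probabilities. Put $\varepsilon=e^{-L}$.

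**Step 1: an upper bound on the scales.** Suppose a suboptimal arm $k$, played $s\ge1$ times, is selected at a step that does not fail. Then $B_k\ge\mu^*$, and Lemma 1(b) gives

$$\frac{s\Delta_k}2+\frac{Q_k}{4w_k}\le8w_kY_k+\frac{8Q_k}a+a\ell_k+a_k\qquad\text{for all }a\in\mathcal A,\ a\le a_k.\tag{7}$$

If the step is a doubling, then $a_k\le a_k\ell_k<Q_k/a_k$. Taking $a=a_k$ gives $Q_k/(4w_k)\le8w_kY_k+10Q_k/a_k$. So either $a_k<80w_k$, or $a_k^2<Q_k\le64w_k^2Y_k$. At every step up to and including the first failure, it follows that

$$a_k\le b_k\triangleq160\,w_k(1+Y_k)\qquad\text{for all suboptimal }k.\tag{8}$$

**Step 2: heavy and light arms.** Consider the state at the first failure. Every arm has $D_k(a_k)>\ell_k$. Choose one arm of largest scale and call it the *top* arm, so that $A$ is the sum of the other scales.

Let $r\in\{1,\dots,K\}$ be the largest integer such that fewer than $r/2$ non-top arms have scale at least $w_{r-1}$. Every $r$ with $w_{r-1}=\infty$ qualifies. Call arms $0,\dots,r-1$ *heavy* and the others *light*. All light arms are suboptimal. With $w_K\triangleq1$, we claim that

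$$A\ge A_r\triangleq\frac12\sum_{i=0}^{K-1}\min(w_i,w_r).\tag{9}$$

For $r=K$ this follows from $A\ge8(K-1)$. For $r<K$, maximality of $r$ shows that the $\lceil(i+1)/2\rceil$-th largest non-top scale is at least $w_i$ for each $i\ge r$. It is therefore at least $w_r$ for each $i<r$. Summing over $i$ uses each non-top arm at most twice, which proves (9).

Let $P$ be the set of heavy non-top arms with scale below $w_{r-1}$. Then $|P|\ge\lfloor r/2\rfloor$, and $P$ is empty only if $r=1$ and arm $0$ is the top arm. In that *special case*, redefine $P=\{0\}$. In all cases $|P|\ge r/3$, and $a_k<w_k$ for $k\in P$.

The following quantities depend only on $r$ and the rewards of the light arms:

$$N_r(a)=|\{i\ge r:b_i\ge a\}|,\qquad b^{(r)}=\max_{i\ge r}b_i,\qquad Z_r=\frac1{A_r}\sum_{i\ge r}b_i.$$

All three are zero if $r=K$. For $a,y\in\mathcal A$, put

$$\pi_{r,y}(a)=e^{-4m(a)}+\frac{6a}y\,\mathbb I_{\{a\le y\}}+\frac{aN_r(a)}{A_r}.$$

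Then $\sum_a\pi_{r,y}(a)\le13+2Z_r$. Let $\mathcal E(r,y)$ be the event that at least $r/6$ arms $k<r$ satisfy $e^{-D_k(a)}<\varepsilon\pi_{r,y}(a)$ for some $a\in\mathcal A$ with $a<w_k$.

Scales never decrease, so (8) gives $p_k\le r+N_r(a_k)$. By (4) and (9),

$$e^{-\ell_k}\le\varepsilon\Big[e^{-4m(a_k)}+\min\Big(1,\frac{ra_k}A\Big)+\frac{a_kN_r(a_k)}{A_r}\Big].$$

Hence $\mathcal E(r,y)$ holds whenever

$$\text{at least }r/6\text{ arms of }P\text{ have }a_k\le y\text{ and }\min(1,ra_k/A)\le6a_k/y.\tag{10}$$

**Step 3: locating $y$.** We show that there are $x,y\in\mathcal A$ with $x/r\le y\le x$ such that (10) holds, together with one of the following:

1. $x$ is the largest power of two not exceeding $6A_r/r$, or $w_{r-1}<\infty$ and $x$ is the largest power of two below $w_{r-1}$.
2. $6A_r/r<x\le b^{(r)}$.
3. $x$ lies in the block of $b^{(r)}$, and some $k<r$ has $x<w_k$ and $D_k(x)>2\log m(x)$.
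4. Some $k<r$ has $D_k(a)>4m(x)$ for a scale $a<w_k$ in the block of $x$.

Let $x_0=\max_{k\in P}a_k$. If $x_0\le6A_r/r$, let $x=y$ be the largest power of two not exceeding $6A_r/r$. Then (9) gives (10), and alternative 1 holds. From now on assume $x_0>6A_r/r$.

*Choice of $x$.* If some non-top arm has scale at least $w_{r-1}$, let $x$ be the largest power of two below $w_{r-1}$. Then alternative 1 holds and $x_0\le x\le A$.

Otherwise take $x=x_0$. Now every heavy arm, except possibly the top arm, is in $P$. Among the first two arms to reach scale $x$, one is therefore light or in $P$. This is also true if only one arm has reached $x$. If that arm is light, (8) gives alternative 2. If it is in $P$, it is still at scale $x$ with rank at most $2$, so $D_k(x)>\ell_k\ge2\log m(x)$.

In the latter situation, argue in the same way for the first two arms to enter the block of $x$. If one is in $P$, it is still in this block and is a pioneer, which gives alternative 4. If one is light, $b^{(r)}$ is at least the smallest scale of the block. This gives alternative 2 if $x\le b^{(r)}$, and alternative 3 otherwise.

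*Choice of $y$.* In the special case, $y=x=a_0$ satisfies (10). Otherwise $x_0\le x\le A$, and we let $y$ be the largest power of two not exceeding $\min(x,6A/r)$. Then $y\ge x/r$ and $r/A\le6/y$. An arm of $P$ with $a_k>y$ must have $a_k>6A/r$. There are fewer than $r/6$ such arms, because their scales sum to at most $A$. As $|P|\ge r/3$, (10) follows.

**Step 4: the union bound.** Fix $r$ and condition on the rewards of the arms $i\ge r$. The arms $k<r$ remain independent. By Lemma 1(a), each meets the condition in $\mathcal E(r,y)$ with probability at most $26\varepsilon(1+Z_r)$. So $\mathcal E(r,y)$ has conditional probability at most

$$u=2^r\big(26\varepsilon(1+Z_r)\big)^{r/6}.$$

Its intersection with an event of conditional probability $v$ has conditional probability at most $\sqrt{uv}$.

Each $x$ allows at most $r$ values of $y$. Alternatives 1 and 2 allow at most $2+rZ_r$ values of $x$. Alternative 3 allows at most $m=m(b^{(r)})$ values, each with $v\le2r/m^2$. In block $n$, alternative 4 allows at most $m_n$ values, each with $v\le2rm_ne^{-4m_n}$. The total is at most

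$$r\sqrt u\,\Big[2+rZ_r+\sqrt{2r}+\sqrt{2r}\sum_{n\in\mathbb Z}m_n^{3/2}e^{-2m_n}\Big]\le(C\varepsilon)^{r/12}(1+Z_r)^{2r}.\tag{11}$$

The series converges because $m_n\ge\log(|n|+2)$.

To remove the conditioning, put $t_i=w_i/(2A_r)$ for $i\ge r$, and $S=\sum_{i\ge r}t_iY_i$. Then $\sum_it_i\le1$, $t_i\le1/r$ and $1+Z_r\le C(1+S)$. By independence and Lemma 1(b),

$$\mathbb Ee^{rS/2}\le\prod_{i\ge r}(1-rt_i/2)^{-1}\le e^r.$$

Since $(1+S)^{2r}\le16^re^{rS/2}$, we get $\mathbb E(1+Z_r)^{2r}\le C^r$.

By (11), a failure has probability at most $\sum_{r\ge1}(C\varepsilon)^{r/12}$. As $\varepsilon=\beta^{c_0}$ and $\beta\le1/2$, a universal $c_0$ ensures $C\varepsilon\le(\beta/4)^{12}$. The sum is then at most $\beta/2$. ∎

### A.3 Proof of Theorem 1

Sums over $k$ run over the suboptimal arms, and we may assume there is at least one. Jensen's inequality gives $\mathbb E\exp(\sum_kw_kY_k/(2W))\le2$. By Markov's inequality and Lemma 2, with probability at least $1-\beta$ no step fails and

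$$\bar b\triangleq\sum_kb_k\le CW\log(1/\beta).\tag{12}$$

We work on this event and bound the regret up to an arbitrary finite horizon $N$.

Arms played at most once contribute at most $W$, and we omit them below. For each other arm, let $a_k,p_k,f_k,\ell_k$ now denote the values at its last play up to time $N$, and put $z_k=\min(a_k,w_k)$. At that step $Q_k\le a_k^2\ell_k$. Use (7) with $a=a_k$ if $a_k<64w_k$, and with $a\in\mathcal A\cap[32w_k,64w_k)$ otherwise. In both cases, by (8),

$$\Delta_kT_k(N)\le C(b_k+z_k\ell_k).\tag{13}$$

We also have

$$z_k|\log(a_k/w_k)|\le\max(a_k,w_k)\le b_k.\tag{14}$$

Since $\ell_k\le L+4m(a_k)$, the bound (6) follows from (3) and (12)–(14).

Suppose now that the optimal arm is unique. Then $A\le\bar b$ at every step, so

$$\ell_k\le L+\log_+\frac{\bar b}{a_kp_k}+f_k.$$

The first term contributes at most $WL$ to $\sum_kz_k\ell_k$. We treat the other two in turn.

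**The logarithmic term.** Let

$$\rho(a)=\frac1W\sum_{i=1}^{K-1}\min(a,w_i^2/a).$$

Then $\sum_{a\in\mathcal A}\rho(a)\le4$. Keeping only the terms $i\le k$ shows that

$$\log(1/\rho(a))\le g_k+|\log(a/w_k)|.\tag{15}$$

Fix $a$, and let $M_a=\sum_{k:a_k=a}z_k$. The arms in this sum have distinct ranks. If we list them by rank, the partial sum of the $z$'s up to arm $k$ is at most $\min(ap_k,\bar b)$. Therefore

$$\sum_{k:a_k=a}z_k\log_+\frac{\bar b}{ap_k}\le\int_0^{M_a}\log\frac{\bar b}u\,du=M_a\log\frac{e\bar b}{M_a}\le M_a\log\frac1{\rho(a)}+\bar b\rho(a),$$

where the last inequality uses $x\log(ey/x)\le y$. Summing over $a$ and applying (14) and (15) gives at most $G+5\bar b$.

**The terms $f_k$.** Let $n_1$ be the block of $w_1$, and put $m_*=m(w_1)$.

Each block has at most two pioneers. In a block $n\le n_1+1$ we have $z_k\le2^{n+1-n_1}w_1$ and $m_n\le m_*+|n-n_1|$. These pioneers contribute at most $Cw_1m_*$ to $\sum_kz_kf_k$. In a block $n\ge n_1+2$ we have $a_k\ge2^{m_{n-1}}w_1\ge m_nw_1$, so $z_kf_k\le4a_k\le4b_k$.

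At most two other arms per scale have $f_k\ne0$. For these, (3) gives

$$f_k\le2\big[\log m_*+1+|\log_2(a_k/w_1)|\big].$$

Since $z_k\le\min(a_k,w_1)$, those with $a_k\le m_*w_1$ contribute at most $Cw_1(1+\log m_*)^2\le Cw_1m_*$. Those with $a_k>m_*w_1$ have $z_kf_k\le Ca_k\le Cb_k$.

Altogether, (13) bounds the regret by $C(\bar b+WL+G+w_1m_*)$, whatever the horizon. By (3) and (12), this proves (5). ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 3

Write $T=T_k(\infty)$, and let $\mathbb P^\delta$ be the law of the experiment when arm $k$ is Bernoulli$(1/2-\delta)$.

An event $E$ of the form $\{t'<T\le t\}$ or $\{T\le t\}$ depends on the rewards of arm $k$ only through the first $\lfloor t\rfloor$ of them. Their likelihood ratio has second moment $(1+4\delta^2)^{\lfloor t\rfloor}$ under $\mathbb P^0$. By the Cauchy–Schwarz inequality,

$$|\mathbb P^\delta(E)-\mathbb P^0(E)|\le\tfrac12\sqrt{e^{4\delta^2t}-1},\qquad\mathbb P^\delta(E)^2\le e^{4\delta^2t}\,\mathbb P^0(E).\tag{16}$$

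For $\delta<0$, arm $k$ is the only optimal arm, so safety gives $\mathbb P^\delta(T\le t)\le\beta$. Letting $\delta\uparrow0$ and then $t\to\infty$ yields $\mathbb P^0(T<\infty)\le\beta$. Define

$$\kappa_j=\mathbb E^0\big[\min(T/4^j,4^j/T);\ 0<T<\infty\big]+\frac{\beta2^{-j}}6.$$

The minima sum over $j$ to at most $8/3$, so $\sum_j\kappa_j\le3\beta$.

Take $\delta=2^{-j-1}$, $\eta=2^{-10}$ and $h=2c_1\log(1/\kappa_j)$. We must bound $\mathbb P^\delta(T\le h4^j)$. The first inequality in (16) gives

$$\mathbb P^\delta(T\le\eta4^j)\le\beta+\sqrt\eta.$$

If $h>\eta$, consider also $E=\{\eta4^j<T\le h4^j\}$. We have $\mathbb P^0(E)\le\kappa_j\max(1/\eta,h)\le\kappa_je^h/\eta$. The second inequality in (16) gives

$$\mathbb P^\delta(E)^2\le\frac{\kappa_je^{2h}}\eta=\frac1\eta\exp\Big(-h\Big(\frac1{2c_1}-2\Big)\Big)\le\eta$$

for a small enough universal $c_1$. The total probability is at most $\beta+2\sqrt\eta\le1/8$. ∎

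### B.2 Proof of Theorem 2

Put $n=K-1$ and $j_i=\lfloor\log_2w_i\rfloor$. For each of the terms $W\log(1/\beta)$, $G$ and $w_1\Lambda(w_1)$, we find a problem in $\mathcal C(w)$ on which a constant multiple of that term is paid with probability at least $1/2$. The theorem follows by choosing the largest applicable term.

**The term $W\log(1/\beta)$.** Give arm $k$ type $j_k$, for each $k\ge1$. In Lemma 3 we have $\kappa_j\le3\beta\le\sqrt\beta$. So each arm has $\Delta_kT_k(\infty)\le(c_1/4)w_k\log(1/\beta)$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the values $w_k$ of these arms sum to at most $W/2$. Then $R_\infty\ge(c_1/8)W\log(1/\beta)$.

**The term $G$.** The previous problem suffices unless $G\ge2048W$, which we now assume.

Draw independent variables $I_1,\dots,I_n$. Each takes any given value in $\{1,\dots,n\}$ with probability $1/(16n)$, and equals $\infty$ otherwise. Give arm $k$ type $j_{I_k}$, or type $0$ if $I_k=\infty$.

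The resulting problem lies in $\mathcal C(w)$ provided that, for every $i$, at most $i$ of the variables $I_k$ are at most $i$. This fails with probability at most

$$\sum_{i\ge1}\frac{(i/16)^{i+1}}{(i+1)!}\le\sum_{i\ge1}(e/16)^{i+1}<\frac1{16}.$$

The law of the other types does not depend on $I_k$. Lemma 3 therefore provides a single sequence $(\kappa_{k,j})_j$ for arm $k$, valid conditionally on every value of $I_k$. Put

$$v_{k,i}=w_i\min\{g_i,\log(1/\kappa_{k,j_i})\},\qquad v_{k,\infty}=0.$$

Then $0\le v_{k,i}\le w_ig_i\le W$. Group the indices $i$ by type and use $\sum_{i\ge1}\log_+(x/i)\le x$ to obtain

$$G-\sum_{i=1}^nv_{k,i}=\sum_{i=1}^nw_i\log_+\frac{W\kappa_{k,j_i}}{iw_i}\le\sum_j2^{j+1}\sum_{i\ge1}\log_+\frac{W\kappa_{k,j}}{i2^j}\le2W\sum_j\kappa_{k,j}\le W.$$

Hence $S=\sum_kv_{k,I_k}$ has mean $M\ge(G-W)/16\ge G/32\ge64W$. Its summands are independent and lie in $[0,W]$, so its variance is at most $WM$. Chebyshev's inequality gives $\mathbb P(S<M/2)\le1/16$.

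Let $S'$ be the part of $S$ coming from arms with $\Delta_kT_k(\infty)\le c_1v_{k,I_k}/2$. Since $2^{j_i}\ge w_i/2$, Lemma 3 gives $\mathbb ES'\le M/8$. Thus $\mathbb P(S'>3M/8)\le1/3$.

With probability at least $1-\frac1{16}-\frac1{16}-\frac13>\frac12$, the problem lies in $\mathcal C(w)$ and

$$R_\infty\ge\frac{c_1}2(S-S')\ge\frac{c_1M}{16}\ge\frac{c_1G}{512}.$$

So some fixed problem in $\mathcal C(w)$ has $R_\infty\ge c_1G/512$ with probability at least $1/2$.

**The term $w_1\Lambda(w_1)$.** Give arm $1$ a type $j\notin\mathcal J$, and give arms $2,\dots,n$ type $0$. By the definition of $\mathcal J$,

$$\mathbb P\big(\Delta_1T_1(\infty)\le c_12^{j-1}\log(j+2)\big)\le1/8.\tag{17}$$

For $j=j_1$, this problem is in $\mathcal C(w)$, and $2^j\log(j+2)\ge cw_1\Lambda(w_1)$. ∎

### B.3 Proof of Theorem 3

Run the index rule on arms $0$ and $k$ alone, with the same reward sequences, and let $\tau_k$ be the total number of plays of arm $k$. In the run with all $K$ arms, the plays of these two arms form an initial segment of the two-armed run. If $R_\infty<\infty$, arm $0$ is played infinitely often, so the segment is the whole run and $T_k(\infty)=\tau_k$.

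Let $x=c_12^{j-1}\log(j+2)$. On the problem of (17), safety gives $\mathbb P(\Delta_1\tau_1\le x)\le1/8+\beta\le3/16$.

When all suboptimal arms have type $j$, each $\tau_k$ has this same law. By Markov's inequality, with probability at least $5/8$, at least half of these arms have $\Delta_k\tau_k>x$. On that event $R_\infty\ge(K-1)x/2$, whether or not $R_\infty$ is finite. ∎
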